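# Learning from Local Walks Whenever Learning Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits whose $n$ arms are the vertices of a time-varying undirected graph, where the learner can only stay put or move to a current neighbor. Existing guarantees need the graph to mix at a steady rate. We show that sublinear regret is achievable if and only if the edges that appear infinitely often form a connected graph. A single local policy, knowing neither the horizon nor the graph process, succeeds whenever a learner that knows all future graphs could. We also determine the rate of learning. Let $M(t)$ be the largest number of disjoint time windows up to round $t$ that each have a connected union. On every graph sequence, our policy has expected regret $O(\sqrt{n\log n/M(t)}+n^3\log n/M(t))$ in round $t$. A second policy achieves $(1+o(1))C^\star/M(t)$, where $C^\star$ is the Lai–Robbins constant of the unconstrained bandit. Neither policy can observe $M(t)$. The leading term of the first bound is optimal up to $\sqrt{\log n}$, and the constant in the second is optimal.

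## I. Introduction

A learner in a stochastic multi-armed bandit plays one arm per round, sees a random reward from that arm alone, and tries to do nearly as well as the best arm [3, 4]. When the arms are places, such as sensors to be read or peers to be queried, the learner must travel between them over links that come and go.

Chakraborty, Rege, Monteleoni and Chen [1] model this with a locally observed dynamic graph. They prove sublinear regret when the graph's natural walk has the same stationary distribution in every round and a spectral gap in a fixed fraction of every time window. They leave open how far these requirements can be weakened and what Metropolis-type walks can add. Many networks meet neither requirement, since degrees fluctuate and the times between contacts can be heavy-tailed [6].

We remove both requirements and obtain the following results.

- **The exact condition.** Learning is possible precisely when the recurring edges form a connected graph. One local policy covers all such processes (Theorem 1).
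- **The rate on every sequence.** Regret in each round is controlled by a *connectivity clock* $M(t)$. We prove a finite-time worst-case bound (Theorem 2) and an asymptotic bound whose constant does not depend on the graphs (Theorem 3).
- **Optimality.** Lower bounds hold for every sublinear growth rate of the clock (Theorem 4). If only about $t^\beta$ connected windows are guaranteed by round $t$, the optimal worst-case regret grows as $T^{1-\beta/2}$. On a fixed instance with unknown horizon, it grows as $T^{1-\beta}$.

The difficulty is that the graph may freeze at any moment, for longer than its entire past. The learner must therefore be at the best arm with probability tending to one in *every* round. Yet without a horizon it can never commit, because its estimate may be wrong. It cannot reduce exploration by the calendar, since useful rounds may be arbitrarily rare. Nor can it count the useful rounds, since it does not see distant edges.

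Our learner explores with a reversible walk that puts a large weight on one arm, its *anchor*. Reversibility bounds the probability of being elsewhere at all times. The learner changes the walk only after sampling every arm, and only while standing on the next anchor. Completed tours thus stand in for the clock it cannot see. Related work and all proofs are in the appendices.

## II. Model and Problem Formulation

### A. Bandits with local movement

We use the model of [1]. Each arm $a\in A=\{1,\dots,n\}$, $n\ge2$, gives i.i.d. rewards from a distribution $\mathcal D(a)$ on $[0,1]$ with mean $\mu(a)$. These distributions form the *instance*. The best arm $a^\star$ is unique. We write $\mu^\star=\mu(a^\star)$ and $\Delta(a)=\mu^\star-\mu(a)$.

In round $t$ there is an undirected graph $G_t=(A,E_t)$. The learner, which starts at $a_0$, sees the neighbors of $a_{t-1}$. It chooses $a_t$ among them or stays, and receives a reward from $a_t$. Its expected regret is $\mathbb E[R(T)]=\sum_{t\le T}\mathbb E\,\Delta(a_t)$. A policy with this information is *local*. It is *anytime* if it does not use $T$.

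The graph process is oblivious, meaning independent of the rewards and the learner's randomness. For upper bounds we may therefore fix the sequence $(G_t)$.

### B. Why recurrence is the right condition

**Definition 1 (Recurrent graph and connectivity clock).** The *recurrent graph* $G_\infty$ on $A$ consists of the edges that belong to infinitely many $E_t$. A *connected $\ell$-window* is an interval of at least $\ell$ rounds whose graphs have a connected union. Let $M_\ell(t)$ be the largest number of disjoint connected $\ell$-windows in $[1,t]$, and let $M(t)=M_1(t)$.

Every other edge has a last appearance. Hence $G_\infty$ is connected exactly when $M(t)\to\infty$.

**Theorem 1 (Characterization of learnability).** *For every oblivious graph process and starting arm, the following are equivalent.*

1. *$G_\infty$ is almost surely connected.*
2. *The anytime local policy IG-Anchor of Section III-A satisfies $\mathbb E\,\Delta(a_t)\to0$, uniformly over instances.*
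3. *Some learner, possibly told $T$ and the entire graph sequence in advance, has $\mathbb E[R(T)]=o(T)$ on every instance.*

### C. Scope and model instantiations

Theorem 1 needs no connected snapshot, no control of degrees, and no bound on the length of outages. It covers the mixing sequences of [1]. It also covers every stationary ergodic process whose positive-probability edges form a connected graph, and recurring links whose outages have infinite mean. It is consistent with the counterexamples of [1], in which $M(t)=0$ for a constant fraction of the horizon.

Two features of the model are essential.

**Proposition 1 (Limits of the characterization).** *Let $n=2$.*

1. *There is a sequence with $G_\infty$ connected on which no anytime policy has $T^{-1}\sum_{t\le T}\Delta(a_t)\to0$ almost surely on all instances.*
2. *If edges are directed and the learner sees its out-neighbors, no anytime local policy has sublinear expected regret on all instances and all sequences in which both arcs recur.*

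## III. Anchoring, Sampling, and Navigation

Give each current edge a symmetric rate $c_t(u,v)$, and give non-edges rate zero. The first row below is our default. The other rows use extra information to reduce a parameter $\Gamma$ that appears in the bounds.

| Extra information | $c_t(u,v)$ | $\Gamma$ |
|---|---|---|
| None | $1/(2n)$ | $2n$ |
| A bound $1\le d<n$ on all degrees | $1/(2d)$ | $2d$ |
| Neighbors' degrees (Metropolis) | $1/(2\max\{\deg_t u,\deg_t v\})$ | $12$ |

A *plan* $(h,w,q)$ consists of an anchor $h\in A$, weights $w:A\to(0,1]$ with $w(h)=1$, and positive integer quotas $q(a)$. Put
$$\omega=\min_a w(a),\qquad |w|=\sum_a w(a),\qquad \Theta=\max_a \frac{q(a)}{w(a)}.$$
The *anchored walk* has kernel
$$P_t(u,v)=\frac{\omega\,c_t(u,v)}{w(u)}\qquad(v\ne u),\tag{1}$$
and otherwise stays at $u$. Thus $P_t(u,u)\ge1/2$, and every $P_t$ is reversible with respect to $w$.

> **Algorithm 1: Anchored exploration.** Set $h_1=a_0$. In phase $k=1,2,\dots$:
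>
> 1. Run the walk (1) for the plan $(h_k,w_k,q_k)$. Record the first $q_k(a)$ rewards obtained from each arm $a$, and ignore all others.
> 2. When every quota is met, compute plan $k+1$ from the records.
> 3. Keep running the phase-$k$ walk until the learner is at $h_{k+1}$. Then end the phase.

Let $Y_{a,i}$ be the $i$-th recorded reward of arm $a$. Whether a reward is recorded is decided before it is seen, so the $Y_{a,i}$ can be drawn independently in advance. Let $\mathcal Y$ be this table together with any random seed used in forming plans. Then $\mathcal Y$ determines *all* plans, including those never reached. The graphs affect only how fast the plans are carried out.

For $\ell\ge1$ and $\eta\in(0,1/2]$, define
$$\alpha_k=(1+4\eta)\frac{|w_k|\Theta_k}{\ell},\qquad \tau_k=\frac{C_0\,\Gamma n\log(2n)\,|w_k|}{\eta^2\omega_k},\tag{2}$$
where $C_0$ is a sufficiently large absolute constant. These measure the sampling time and travel time of phase $k$, in windows. Put
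$$\bar\alpha_k=\sum_{j\le k}\alpha_j,\qquad \bar\tau_k=\sum_{j\le k}(k-j+1)\tau_j.$$
The parameters $\ell$ and $\eta$ occur only in the analysis.

**Proposition 2 (Occupation bound).** *Let $I_k$ be the set of rounds of phase $k$. For every graph sequence, round $t$ and arm $v$,*
$$\Pr(a_t=v,\ t\in I_k\mid\mathcal Y)\le w_k(v)\min\left\{1,\ 5\exp\left(-\frac{M_\ell(t)-\bar\alpha_k}{\bar\tau_k}\right)\right\}.$$

This is all we need about movement. It remains to choose the plans.

### A. IG-Anchor: inverse-gap weights

Let $\varepsilon_k=2^{1-k}$ and $\hat\mu_1\equiv0$. For $k\ge2$, let $\hat\mu_k(a)$ be the average of the records of arm $a$ from phase $k-1$, and let $h_k$ maximize $\hat\mu_k$. Set
$$g_k(a)=\max\{\varepsilon_k,\ \hat\mu_k(h_k)-\hat\mu_k(a)\},$$
$$q_k(a)=\left\lceil\frac{\log(2n)}{\varepsilon_k\,g_k(a)}\right\rceil,\qquad w_k(a)=\frac{\varepsilon_k}{n\,g_k(a)}\quad(a\ne h_k).$$
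The quota formula applies to all arms, including the anchor.

**Theorem 2 (IG-Anchor on arbitrary sequences).** *There is an absolute constant $C$ such that for every graph sequence, every instance, and all $t,\ell$ with $M_\ell(t)\ge1$,*
$$\mathbb E\,\Delta(a_t)\le C\left(\sqrt{\frac{n\log(2n)}{\ell\,M_\ell(t)}}+\frac{\Gamma n^2\log(2n)}{M_\ell(t)}\right).$$

The proof (Appendix D) shows that estimation errors contract from phase to phase, so that phase $k$ costs $O(\varepsilon_k)$ per round. The bound holds for all $\ell$ at once, so long windows count for more than short ones. For example, with $n$ fixed, the regret is still $O(\sqrt T)$ if we know only that every interval $[t,t+\sqrt t]$ has a connected union.

### B. KL-Anchor: the exact constant

In this subsection assume $\mu^\star<1$. For $a\ne a^\star$, let $\mathcal K(a)$ be the infimum of $\mathrm{KL}(\mathcal D(a),\mathcal D')$ over distributions $\mathcal D'$ on $[0,1]$ with mean above $\mu^\star$. The Lai–Robbins constant for bounded rewards [3, 4] is
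$$C^\star=\sum_{a\ne a^\star}\frac{\Delta(a)}{\mathcal K(a)}.$$
We use the duality formula of Honda and Takemura [15] (see also [16]):
$$\mathcal K(a)=\max_{0\le\lambda\le1}\mathbb E\log Z(\lambda,\mu^\star,Y_{a,1})\in(0,\infty),\qquad Z(\lambda,y,x)=1-\lambda+\lambda\frac{1-x}{1-y}.\tag{3}$$

Let $N_k(a)$ be the number of records of arm $a$ before phase $k$. For $k\ge2$, let $y_k$ be the average of the records of $h_k$ from phase $k-1$, minus $1/k$. With $\Lambda_k=\{0,1/k,\dots,1-1/k\}$, the evidence against arm $a$ is
$$S_k(a)=\max_{\lambda\in\Lambda_k}\sum_{i\le N_k(a)}\log Z(\lambda,y_k,Y_{a,i}).$$
There are two kinds of phases.

- Phase $k\ge2$ is *light* if $S_k(a)\ge(k+3)^2$ for all $a\ne h_k$. Then $h_{k+1}=h_k$, $q_k(h_k)=k^5$, and for $a\ne h_k$,
$$q_k(a)=\min\left\{k^5,\left\lceil\frac{2kN_k(a)}{S_k(a)}+\frac{k}{\log k}\right\rceil\right\}.$$
- Every other phase is *full*. Then $q_k\equiv k^5$, and $h_{k+1}$ is an arm with the best average in that phase.

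Finally, draw one uniform variable $U\in[0,1]$ at the start, and set
$$w_k(a)=q_k(a)\,e^{-(k+U)^2}\qquad(a\ne h_k).$$
Since $k^5\le e^{k^2}$, these weights are at most one, and $\Theta_k=e^{(k+U)^2}$.

**Theorem 3 (KL-Anchor on arbitrary sequences).** *Fix an instance with $\mu^\star<1$, an integer $\ell\ge1$ and $\delta>0$. There is $m^\star$ such that for every graph sequence, every $t$ with $M_\ell(t)\ge m^\star$, and every $a\ne a^\star$,*
$$\Pr(a_t=a)\le\frac{1+\delta}{\mathcal K(a)\,\ell\,M_\ell(t)}.$$
*In particular, $\mathbb E\,\Delta(a_t)\le(1+o(1))C^\star/M(t)$ as $M(t)\to\infty$, uniformly over graph sequences.*

The proof is in Appendix E. Growing quotas make travel negligible compared with sampling. They also make the exploration probability too small early in a phase and too large late in it. The random shift $U$ averages out this imbalance exactly.

The mixing condition of [1] puts a connected snapshot in every $W$ consecutive rounds, so $M_W(t)=\lfloor t/W\rfloor$. In that special case Theorem 3 gives $\mathbb E[R(T)]\le(1+o(1))C^\star\log T$. The mixing time and inverse stationary masses that multiply $\log T$ in [1] disappear.

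### C. Why the rates cannot be improved

Let $\phi:\mathbb N\to\mathbb N$ be unbounded, with $\phi(1)=1$, increments in $\{0,1\}$, and $\phi(t)=o(t)$. For a policy and an instance, let $\mathcal R_\phi(T)$ be the supremum of $\mathbb E[R(T)]$ over sequences with $M(t)\ge\phi(t)$ for all $t$.

**Theorem 4 (Lower bounds).**

1. *If $n\le\phi(T)\le T/2$, every learner, even one told $T$ and the graphs, has $\mathcal R_\phi(T)\ge\frac1{200}T\sqrt{n/\phi(T)}$ on some instance.*
2. *Suppose an anytime local policy has $\mathcal R_\phi(T)=O(T/\phi(T))$ on every instance with $\mu^\star<1$. Then on every such instance,*
$$\limsup_{T\to\infty}\frac{\phi(T)}{T}\,\mathcal R_\phi(T)\ge C^\star.$$
3. *For even $n\ge8$ and every $\ell$, there are a sequence and a round $t$ with $M_\ell(t)\ge\lfloor n^2/16\rfloor$ at which every learner has $\mathbb E\,\Delta(a_t)\ge1/2$ on some instance.*

Part 3 shows that, with Metropolis rates, the numerator of the second term in Theorem 2 is optimal up to $\log n$. Summing Theorems 2 and 3 over $t$ and comparing with parts 1 and 2 gives the following.

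**Corollary 1 (Regret under rare connectivity).** *Fix $n$, and let $\phi(t)=\lfloor t^\beta\rfloor$ with $0<\beta<1$. The minimax regret is $\Theta(T^{1-\beta/2})$, and IG-Anchor attains it for all $\beta$ at once. KL-Anchor has*
$$\mathcal R_\phi(T)\le(1+o(1))\frac{C^\star}{1-\beta}\,T^{1-\beta},$$
*which matches part 2 within the factor $1/(1-\beta)$. For $\phi(t)=\lfloor\log_2(t+1)\rfloor$, it has $\mathcal R_\phi(T)\le(1+o(1))C^\star T/\phi(T)$, which matches part 2 exactly.*

## IV. Conclusion

Recurring connectivity is necessary and sufficient for bandit learning under local movement. When time is counted in connected windows, an arbitrary dynamic graph is asymptotically no harder than the complete graph, round by round.

Two questions remain. Without degree information, a factor of order $n\log n$ separates the second term of Theorem 2 from its lower bound. Also, Theorems 2 and 3 use different plans and the latter is asymptotic, so a single policy with both guarantees would be of interest.

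## Appendix A. Related work and positioning

The closest papers are [1], which gives a sufficient condition for learnability, and [2], which treats Erdős–Rényi and edge-Markovian graphs. Both explore and then commit, with a known horizon. Known static graphs are treated in [5]. In all three, expected travel times are bounded uniformly in time. To our knowledge, no earlier result characterizes learnability or gives rates without such a bound. The goal of learning whenever any method can, and our title, follow Hanneke [21].

In unconstrained bandits, guarantees for individual rounds are called last-iterate guarantees. High-probability bounds of order $\tilde O(t^{-1/2})$ appear in [19]. An expected $O(1/t)$ bound for Tsallis-INF, with a non-sharp constant, appears in [20]. Those learners know the relevant clock and can reach any arm in one step.

Constant-rate walks on dynamic graphs come from [7], and the Metropolis path estimate from [22]. Energy arguments for reversible dynamic walks, including killed walks, are developed in [8, 9]. The kernel (1) is a version of Bouchaud's trap model [12]. Connectivity of the recurrent graph is the classical condition for consensus over bidirectional links [11]. Lemma 1 extends the sorted-gap argument of [10] to unequal vertex weights and Metropolis rates.

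On the statistical side, inverse-gap weighting is due to [13], and our error recursion resembles that of [14]. The evidence $S_k$ is a discretization of the statistic in [15]. Randomly shifting a growing schedule is a standard device in online search [17]. The graph sequence in Theorem 4(3) is from [18].

## Appendix B. Why weaker conditions fail

**Proof of Theorem 1, (3)⇒(1).** Suppose $G_\infty$ is disconnected with positive probability. By countability, there are a round $s$ and a nonempty proper subset $B\subset A$ such that the event
$$F=\{\text{no edge leaves }B\text{ after round }s\}$$
has probability $p>0$.

Take two Bernoulli instances $\nu,\nu'$, each with one mean $2/3$ and all other means $1/3$. The best arm lies in $B$ under $\nu$ and outside $B$ under $\nu'$. Each reward changes the likelihood ratio by a factor of at most two. Hence, for every learner and every $T>s$,
$$\Pr_\nu(F,\,a_s\notin B)+\Pr_{\nu'}(F,\,a_s\in B)\ge2^{-s}p.$$
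The two expected regrets therefore sum to at least $2^{-s}p(T-s)/3$. ∎

**Proof of Proposition 1.** Let $\nu$ and $\nu'$ be Bernoulli with means $(1/2,1/4)$ and $(1/2,3/4)$. On the event $F_s=\{a_t=1\text{ for all }t\ge s\}$, arm 2 is sampled at most $s$ times. Thus $\Pr_{\nu'}(F_s)\ge3^{-s}\Pr_\nu(F_s)$. So if $\Pr_\nu(F_s)>0$, the regret under $\nu'$ is linear with positive probability.

For part 1, let the edge appear only in rounds $2^k$. Almost surely sublinear regret under $\nu$ forces the learner eventually to remain at arm 1. Then $\Pr_\nu(F_s)>0$ for some $s$, and the policy fails under $\nu'$.

For part 2, suppose such a policy exists. Keep the arc $1\to2$ always present. After any finite prefix, ending in round $s$, withhold the arc $2\to1$. This arc is invisible from arm 1, so $\Pr_\nu(F_s)$ is the same as if it were present from then on. That probability is zero by the first paragraph.

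Hence $\Pr_\nu(a_{s'}=2)\ge1/2$ for some $s'>s$. Withhold the arc through round $2s'$, show it once, and repeat. Both arcs recur, but $\mathbb E_\nu[R(2s')]\ge s'/8$ for infinitely many $s'$. ∎

## Appendix C. Technical lemmas

Fix a plan $(h,w,q)$. Write $\langle f,g\rangle=\sum_v w(v)f(v)g(v)$ and $\|f\|^2=\langle f,f\rangle$. Let $\operatorname{osc}_Q f=\max_Q f-\min_Q f$, omitting $Q$ when $Q=A$. Set
$$D=36\,\Gamma n/\omega.$$

For every connected component $Q$ of $G_t$,
$$(\operatorname{osc}_Q f)^2\le\Gamma|Q|\sum_{\{u,v\}\subseteq Q}c_t(u,v)\,(f(u)-f(v))^2.\tag{4}$$
By Cauchy–Schwarz, it suffices that $\sum 1/c_t\le\Gamma|Q|$ along a shortest path. This is immediate for constant rates. For Metropolis rates, each vertex of $Q$ is adjacent to at most three vertices of the path. The degrees on the path thus sum to at most $3|Q|$, giving $\sum1/c_t\le12|Q|$.

**Lemma 1 (Dissipation in a connected window).** *Number the rounds of a connected window $1,\dots,J$, and let $f_s=P_sf_{s-1}$. Then*
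$$\mathcal E:=\|f_0\|^2-\|f_J\|^2\ge(\operatorname{osc}f_0)^2/D.$$

*Proof.* Each $P_s$ is self-adjoint with spectrum in $[0,1]$. Hence
$$\|f\|^2-\|P_sf\|^2\ge\langle f,(I-P_s)f\rangle=\omega\sum_{\{u,v\}}c_s(u,v)(f(u)-f(v))^2.$$
Summing over rounds $s$ and components $Q$ of $G_s$, (4) gives
$$\sum_{(s,Q)}\frac{(\operatorname{osc}_Qf_{s-1})^2}{|Q|}\le\frac{\Gamma\mathcal E}{\omega}.\tag{5}$$

Let $x_0<\dots<x_p$ be the distinct values of $f_0$. Gap $i$ is the interval $(x_{i-1},x_i)$, of length $\delta_i$, and its *core* is its open middle half. Call the gap *intact* if, throughout the window, every value $f_s(v)$ stays outside the core and on its initial side. Otherwise call it *broken*.

*Broken gaps.* Let $\chi_i$ be a convex $C^1$ function whose second derivative is $2$ on gap $i$ and $0$ elsewhere. Put $\Phi_i(s)=\sum_v w(v)\chi_i(f_s(v))$. For any convex function, such a sum is nonincreasing in $s$, by Jensen's inequality and stationarity of $w$.

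The function $\sum_i\chi_i(y)-y^2$ is affine on $[x_0,x_p]$, and $\sum_vw(v)f_s(v)$ is constant in $s$. Therefore
$$\mathcal E=\sum_i\mathcal E_i,\qquad \mathcal E_i:=\Phi_i(0)-\Phi_i(J)\ge0.$$
We claim that $\mathcal E_i\ge\omega\delta_i^2/8$ for each broken gap. There are two cases.

- *Some $f_s(v)$ lies in the core.* Replace $\chi_i$ on the gap by its chord. The new function $\bar\chi_i$ is convex and agrees with $\chi_i$ at all values of $f_0$. On the core it exceeds $\chi_i$ by $(y-x_{i-1})(x_i-y)\ge3\delta_i^2/16$. Hence
$$\Phi_i(0)\ge\sum_uw(u)\bar\chi_i(f_s(u))\ge\Phi_i(s)+3\omega\delta_i^2/16.$$
- *Some value jumps over the core, from $y=f_{s-1}(v)$ to $y'=f_s(v)$.* Then
$$\chi_i(y)-\chi_i(y')-\chi_i'(y')(y-y')\ge2\int_{\rm core}|y-z|\,dz\ge\delta_i^2/4.$$
Since $P_s(v,v)\ge1/2$, Jensen's inequality at $v$ has slack at least $\delta_i^2/8$. So $\Phi_i$ drops by at least $\omega\delta_i^2/8$ in round $s$.

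By Cauchy–Schwarz and $\Gamma\ge2$,
$$\sum_{\rm broken}\delta_i\le\sqrt{8n\mathcal E/\omega}\le2\sqrt{\Gamma n\mathcal E/\omega}.$$

*Intact gaps.* These divide $A$ into classes according to initial value. Say that $(s,Q)$ *spans* an intact gap if $Q$ has vertices on both sides of it. Because the window is connected, every intact gap is spanned. The intact gaps spanned by one pair are consecutive, and $\operatorname{osc}_Qf_{s-1}$ is at least half their total length.

Choose a minimal family of pairs spanning all intact gaps. As in any minimal cover by intervals, each gap is spanned at most twice. A member that meets a class spans one of the at most two intact gaps bordering that class. So each vertex lies in at most four members, and $\sum|Q|\le4n$ over the family. Cauchy–Schwarz and (5) give
$$\sum_{\rm intact}\delta_i\le2\sum_{\rm family}\operatorname{osc}_Qf_{s-1}\le4\sqrt{\Gamma n\mathcal E/\omega}.$$
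Adding the two estimates yields $\operatorname{osc}f_0\le\sqrt{D\mathcal E}$. ∎

Let $X$ be the anchored walk started at $X_\sigma=h$ and run forever.

**Lemma 2 (Discounted occupation).** *For all $t\ge\sigma$, $\Pr(X_t=v)\le w(v)$. Moreover, fix $m$ disjoint connected $\ell$-windows in $(\sigma,t]$, and let $V$ count their rounds in which $X$ is at arm $b$. For $\kappa>0$,*
$$\mathbb E\left[e^{-\kappa V}\mathbf 1\{X_t=v\}\right]\le w(v)\exp\left(1-\frac{\theta m}{2|w|}\right),$$
*where*
$$\theta^{-1/2}=\sqrt D+\big(w(b)(1-e^{-2\kappa\ell})\big)^{-1/2}.$$

*Proof.* Let $V_s$ be the count up to round $s$, and set
$$f_s(v)=\mathbb E[e^{-\kappa V_s}\mathbf 1\{X_s=v\}]/w(v).$$
By reversibility, $f_s$ is obtained by applying $P_s$ to $f_{s-1}$ and then, in the chosen windows, multiplying coordinate $b$ by $e^{-\kappa}$. Neither operation increases $\max f$ or $\|f\|$, and both quantities start at one. With $\kappa=0$ this proves the first claim.

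Consider a chosen window that starts with $f$ and ends with $f'$, and put $\mathcal E=\|f\|^2-\|f'\|^2$. Discounting only lowers these nonnegative functions, so Lemma 1 gives $\mathcal E\ge(\operatorname{osc}f)^2/D$.

Just before the $i$-th discount, the value at $b$ is at least $e^{-\kappa(i-1)}\min f$. Summing the losses from the first $\ell$ discounts gives
$$\mathcal E\ge w(b)(1-e^{-2\kappa\ell})(\min f)^2.$$
Since $\max f=\operatorname{osc}f+\min f$, the two estimates imply
$$\mathcal E\ge\theta(\max f)^2\ge\frac{\theta}{|w|}\|f\|^2.\tag{6}$$

Let $p=\lceil|w|/\theta\rceil$. Since $\theta\le1\le|w|$, we have $p\le2|w|/\theta$. If $m<p$, the claim follows from $\max f_t\le1$.

Otherwise, (6) shows that the squared norm after $m-p$ windows is at most $e^{2-\theta m/|w|}$. By (6) again, each of the last $p$ windows removes at least $\theta(\max f_t)^2$ from it. Since $p\theta\ge1$, we obtain $(\max f_t)^2\le e^{2-\theta m/|w|}$. ∎

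**Lemma 3 (One phase).** *Condition on $\mathcal Y$ and on the history up to the time $\sigma$ at which a phase starts. Let $\alpha,\tau$ be its parameters (2), and let $i\ge1$ be an integer. If $(\sigma,t-1]$ contains at least $\alpha+i\tau-2$ disjoint connected $\ell$-windows, then*
$$\Pr(a_t=v,\ t\text{ belongs to the phase})\le w(v)e^{-i}/n.$$
*In particular, the phase is still running in round $t$ with probability at most $e^{-i}$.*

*Proof.* For each arm $b$, choose $\kappa_b$ so that
$$1-e^{-2\kappa_b\ell}=\frac{\eta^2}{Dw(b)}\le\eta^2.$$
Then $\theta=\eta^2/(D(1+\eta)^2)$ for every $b$. Using $-\log(1-z)\le z/(1-z)$,
$$\kappa_bq(b)\le\frac{\eta^2\Theta}{2\ell D(1-\eta^2)}=\frac{\theta\Theta}{2\ell}\cdot\frac{1+\eta}{1-\eta}\le\frac{\theta\alpha}{2|w|}.\tag{7}$$

Let $m_1=\lceil2|w|\theta^{-1}\log(e^2n(n+1))\rceil$. For a sufficiently large absolute $C_0$, we have $\tau\ge2m_1+3$. Thus we can take a first group of $\lceil\alpha\rceil+im_1$ windows, followed by a second group of $im_1$ windows.

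The learner agrees with $X$ throughout the phase. If the phase is still running in round $t$, one of the following $n+1$ events occurs:

- for some arm $b$, $X$ spends fewer than $q(b)$ rounds at $b$ in the first group;
- $X$ misses the next anchor, which is fixed by $\mathcal Y$, in the second group.

For the first kind, use $\mathbf 1\{V<q(b)\}\le e^{\kappa_bq(b)}e^{-\kappa_bV}$, Lemma 2 and (7). For the second, use $\mathbf 1\{V=0\}\le e^{-\kappa_bV}$ with $b$ the next anchor. Each event, intersected with $\{X_t=v\}$, has probability at most
$$w(v)\exp\left(1-\frac{\theta i m_1}{2|w|}\right)\le\frac{w(v)e^{-i}}{n(n+1)}.$$
A union bound gives the first claim, and summing over $v$ gives the second. ∎

**Proof of Proposition 2.** Condition on $\mathcal Y$. Let $\sigma_j$ be the last round of phase $j$, possibly infinite, with $\sigma_0=0$. On $\{\sigma_{k-1}<t\}$, Lemma 2 gives
$$\Pr(a_t=v,\ t\in I_k\mid\text{history up to }\sigma_{k-1})\le w_k(v).\tag{8}$$
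Let $x=(M_\ell(t)-\bar\alpha_k)/\bar\tau_k$. If $x<1$, then (8) suffices. Otherwise put $i=\lfloor x\rfloor$.

Take $M_\ell(t)$ disjoint connected $\ell$-windows in $[1,t]$. For $j=1,\dots,k$, assign the next $\lceil\alpha_j+i(k-j+1)\tau_j-2\rceil$ of them to block $j$. This uses at most $M_\ell(t)-1$ windows. So the blocks end at rounds $s_1<\dots<s_k<t$. Put $s_0=0$.

If $t\in I_k$, then $\sigma_k>s_k$. Hence, for some $j\le k$, the event
$$F_j=\{\sigma_{j-1}\le s_{j-1},\ \sigma_j>s_j\}$$
occurs. For $j=k$, Lemma 3 bounds the contribution by $w_k(v)e^{-i}$. For $j<k$, Lemma 3 gives $\Pr(F_j)\le e^{-i(k-j+1)}$. That event is decided by the time phase $k$ starts, so (8) supplies a further factor $w_k(v)$. The total is at most
$$w_k(v)\sum_{p\ge1}e^{-ip}\le5w_k(v)e^{-x}.\qquad∎$$

## Appendix D. Proofs of the main results for IG-Anchor

**Lemma 4 (Cost of a plan).** *For every $k$, $\ \mathbb E\sum_aw_k(a)\Delta(a)\le51\,\varepsilon_k$.*

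*Proof.* Define
$$\zeta_k=\max_a\big(|\hat\mu_k(a)-\mu(a)|-\Delta(a)/4\big).$$
Then $\zeta_k\ge0$ and $\zeta_1\le1$. Every estimate is at most $\mu^\star+\zeta_k$, and $\hat\mu_k(a^\star)\ge\mu^\star-\zeta_k$. So $|\hat\mu_k(h_k)-\mu^\star|\le\zeta_k$, which gives
$$\tfrac34\Delta(a)-2\zeta_k\le g_k(a)\le\tfrac54\Delta(a)+2\zeta_k+\varepsilon_k.\tag{9}$$

Let
$$\xi_k=\max_a\frac{q_k(a)(\hat\mu_{k+1}(a)-\mu(a))^2}{\log(2n)}.$$
Given the earlier records, those of phase $k$ are fresh samples. Hoeffding's inequality gives $\Pr(\xi_k>x)\le(2n)^{1-2x}$, and hence $\mathbb E\,\xi_k\le1$. Moreover,
$$|\hat\mu_{k+1}(a)-\mu(a)|\le\sqrt{\xi_k\varepsilon_kg_k(a)}\le g_k(a)/8+2\varepsilon_k\xi_k.$$
Together with (9), this yields $\zeta_{k+1}\le\zeta_k/4+\varepsilon_k(1/8+2\xi_k)$. By induction, $\mathbb E\,\zeta_k\le9\varepsilon_k$.

Finally, $|w_k|\le2$ and $\sum_aw_k(a)g_k(a)\le2\varepsilon_k$. The lower bound in (9) gives
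$$\sum_aw_k(a)\Delta(a)\le\tfrac43(2\varepsilon_k+4\zeta_k).$$
Taking expectations proves the lemma. ∎

**Proof of Theorem 2.** Deterministically, $|w_k|\le2$, $\omega_k\ge\varepsilon_k/n$ and $\Theta_k\le2n\log(2n)/\varepsilon_k^2$. Take $\eta=1/2$. Summing geometric series gives an absolute $C_1$ with
$$\bar\alpha_k\le\frac{C_1n\log(2n)}{\ell\varepsilon_k^2},\qquad\bar\tau_k\le\frac{C_1\Gamma n^2\log(2n)}{\varepsilon_k}.$$
Let $m=M_\ell(t)$ and
$$\varepsilon=\sqrt{\frac{2C_1n\log(2n)}{\ell m}}+\frac{2C_1\Gamma n^2\log(2n)}{m}.$$
If $\varepsilon_k\ge\varepsilon$, then $\bar\alpha_k\le m/2$ and $(m-\bar\alpha_k)/\bar\tau_k\ge\varepsilon_k/\varepsilon$. Every round belongs to some phase, so Proposition 2 and Lemma 4 give
$$\mathbb E\,\Delta(a_t)\le51\sum_{\varepsilon_k<\varepsilon}\varepsilon_k+255\sum_{\varepsilon_k\ge\varepsilon}\varepsilon_ke^{-\varepsilon_k/\varepsilon}=O(\varepsilon).\qquad∎$$

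**Proof of Theorem 1, (1)⇒(2)⇒(3).** Under (1), $M(t)\to\infty$ almost surely. Apply Theorem 2 conditionally on the graphs, cap its bound at one, and use dominated convergence. This gives (2). Averaging over rounds gives (3). ∎

## Appendix E. Proofs of the main results for KL-Anchor

Implied constants here may depend on the instance, $\ell$ and $\eta$, but not on the graphs or on $U$. Anchors and quotas are functions of the reward table alone, so they are independent of $U$.

**Lemma 5 (Anchors and quotas).** *For large $k$, $\Pr(h_k\ne a^\star)\le e^{-(k+1)^2}$. For $a\ne a^\star$,*
$$\mathbb E\,q_k(a)\le(1+o(1))\,2k/\mathcal K(a).$$

*Proof. Anchors.* Let $B_k$ be the event that some arm with quota $k^5$ in phase $k$ has a phase average more than $1/(k+1)$ from its mean. By Hoeffding's inequality, $\Pr(B_k)\le2ne^{-k^3/2}$. The arm $h_k$ has quota $(k-1)^5$ in phase $k-1$. Thus, outside $B_{k-1}$,
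$$\mu(h_k)-2/k\le y_k\le\mu(h_k).\tag{10}$$

For large $k$, a full phase outside $B_k$ selects $h_{k+1}=a^\star$. Suppose instead that phase $k$ is light, $h_k\ne a^\star$, and (10) holds. Since $Z$ is nondecreasing in $y$, there are $\lambda\in\Lambda_k$ and $N\le k^6$ with
$$\prod_{i\le N}Z(\lambda,\mu^\star,Y_{a^\star,i})\ge e^{(k+3)^2}.$$
Each such product has mean one. By Markov's inequality and a union bound, for large $k$,
$$\Pr(h_{k+1}\ne a^\star)\le\Pr(B_{k-1})+\Pr(B_k)+k^7e^{-(k+3)^2}\le e^{-(k+2)^2}.$$

*Evidence.* For $a\ne a^\star$, let $F_a(\lambda)=\mathbb E\log Z(\lambda,\mu^\star,Y_{a,1})$. This function is concave and vanishes at zero. By (3), it attains its maximum $\mathcal K(a)$ at some $\lambda_a>0$. Hence $F_a(\lambda)\ge(\lambda/\lambda_a)\mathcal K(a)$ on $[0,\lambda_a]$, and
$$\max_{\Lambda_k}F_a=\mathcal K(a)-O(1/k).$$

For $\lambda\in\Lambda_k$, the summands $\log Z(\lambda,\mu^\star,Y_{a,i})$ lie in $[-\log k,-\log(1-\mu^\star)]$. Apply Hoeffding's inequality to the average of the first $N$ summands, with a union bound over $a$, $\lambda\in\Lambda_k$ and $k-1\le N\le k^6$. Each average is within $k^{-1/4}$ of its mean, except with probability decaying faster than any power of $k$.

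When $h_k=a^\star$ and (10) holds, replacing $\mu^\star$ by $y_k$ changes each summand by at most $\log\frac{1-y_k}{1-\mu^\star}=O(1/k)$. Also $k-1\le N_k(a)\le k^6$.

Apply these estimates to every index $j\in[\sqrt k,k]$. With probability $1-O(k^{-5})$, all such $j$ satisfy
$$h_j=a^\star,\qquad\left|\frac{S_j(a)}{N_j(a)}-\mathcal K(a)\right|\le2k^{-1/8}\quad\text{for all }a\ne a^\star.\tag{11}$$

*Quotas.* On this event and for large $k$, each such phase $j$, whether light or full, has
$$q_j(a)\ge\frac{2j}{\mathcal K(a)+2k^{-1/8}}+\frac{j}{\log k}.$$
Sum over $\sqrt k\le j<k$ to bound $N_k(a)$ from below, and apply (11) at $j=k$. This gives
$$S_k(a)\ge k^2\left(1+\frac{\mathcal K(a)}{2\log k}-O(k^{-1/8})\right)\ge(k+3)^2.$$
So phase $k$ is light, and (11) gives $q_k(a)=(1+o(1))2k/\mathcal K(a)$. The complementary event contributes $O(1)$ to the expectation, since $q_k(a)\le k^5$. ∎

**Proof of Theorem 3.** Fix $\eta\in(0,1/2]$. For $k\ge2$, deterministically,
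$$|w_k|\le1+nk^5e^{-k^2},\qquad\omega_k\ge\frac{k}{\Theta_k\log k}.$$
For $j<k$ we have $|w_j|\le n$, $\omega_j\ge1/\Theta_j$ and $\Theta_j/\Theta_k\le e^{-k(k-j)}$. Hence there is a deterministic $k_0$ such that for $k\ge k_0$,
$$\bar\alpha_k\le(1+5\eta)\Theta_k/\ell,\qquad\bar\tau_k\le\eta\,\Theta_k/\ell.$$
By Lemma 5 and $\Theta_k\le e^{(k+1)^2}$, we may enlarge $k_0$ so that also
$$\mathbb E[w_k(a)\mid U]\le\frac{\mathbb E\,q_k(a)}{\Theta_k}+\Pr(h_k=a)\le\frac{1+\eta}{\mathcal K(a)}\cdot\frac{2(k+U)}{\Theta_k}.$$

Let $s=\ell M_\ell(t)$ and
$$\psi(z)=\min\{1,\,5e^{-(z-1-5\eta)/\eta}\},\qquad\text{so that}\qquad\int_0^\infty\psi(z)\,dz\le1+8\eta.$$
For $k\ge k_0$, the minimum in Proposition 2 is at most $\psi(s/\Theta_k)$. Averaging over $U$ turns the sum over phases into an integral in $x=k+U$:
$$\sum_{k\ge k_0}\Pr(a_t=a,\ t\in I_k)\le\frac{1+\eta}{\mathcal K(a)}\int_0^\infty2xe^{-x^2}\psi(se^{-x^2})\,dx\le\frac{(1+\eta)(1+8\eta)}{\mathcal K(a)\,s}.$$
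The last step substitutes $z=se^{-x^2}$.

For $k<k_0$, both $\bar\alpha_k$ and $\bar\tau_k$ are bounded by deterministic constants. By Proposition 2, these phases contribute an amount exponentially small in $M_\ell(t)$, uniformly over graph sequences. Choose $\eta$ small in terms of $\delta$, and then $m^\star$ large. ∎

## Appendix F. Proof of the lower bounds

For parts 1 and 2 of Theorem 4, let $m=\phi(T)$. Use the sequence that is complete in rounds $1,\dots,m$, empty in rounds $m+1,\dots,T$, and complete afterwards. Its clock satisfies
$$M(t)=\min\{t,m\}+(t-T)_+\ge\phi(t).$$
The learner is frozen during the empty rounds, so
$$\mathcal R_\phi(T)\ge(T-m)\,\mathbb E\,\Delta(a_m).\tag{12}$$

**Part 1.** Run the learner with every arm Bernoulli$(1/2)$, and let $V_b$ count the plays of $b$ in the first $m$ rounds. The quantities $\Pr(a_m=b)+\mathbb EV_b/(4m)$ sum to $5/4$ over $b$. So some arm $b$ has $\Pr(a_m=b)\le5/8$ and $\mathbb EV_b\le5m/n$.

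Raise the mean of $b$ by $\epsilon=\frac1{20}\sqrt{n/m}$. By the chain rule, the KL divergence from the original law of the first $m$ rounds to the new law is at most $4\epsilon^2\,\mathbb EV_b\le1/20$. Pinsker's inequality then gives $\Pr(a_m=b)\le5/8+\sqrt{1/40}<4/5$ under the new instance. By (12), $\mathcal R_\phi(T)\ge T\epsilon/10$.

**Part 2.** For an anytime local policy, $a_m$ has the same law as on the static complete graph. Let $c<\infty$ be the limit superior in the statement. The function $\phi$ takes every positive integer value and is $o(T)$. So (12) implies
$$\limsup_{m\to\infty}m\,\mathbb E\,\Delta(a_m)\le c$$
on the complete graph. The regret there is thus at most $(c+o(1))\log T$, with a finite $c$ for each instance.

The lower bound of Burnetas and Katehakis [4] states that a policy whose regret is $o(T^\epsilon)$, for all $\epsilon>0$ and all instances, has $\liminf\mathbb E[R(T)]/\log T\ge C^\star$. It uses the hypothesis only for the given instance and for alternatives in which one suboptimal arm is changed, at finite divergence, to have mean above $\mu^\star$. Such alternatives have a unique best arm with mean below one, so they belong to our class. Hence $c\ge C^\star$.

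**Part 3.** Let $n=2p$. Call $p$ of the arms *hubs* $u_0,\dots,u_{p-1}$, with indices modulo $p$, and call the other arms *leaves*. Snapshot $i$ occurs in round $i\ell$ and is the spanning star centered at $u_i$. All other rounds are empty. At $t=\ell\lfloor p^2/4\rfloor$ we have $M_\ell(t)=\lfloor n^2/16\rfloor$.

A learner that departs from a leaf in snapshot $i$ arrives at $u_i$. By induction, after snapshot $i+j$ with $j<p$ it lies in $\{u_i,\dots,u_{i+j}\}$. It therefore reaches no leaf before snapshot $i+p$, and visits at most $1+p/4$ leaves by round $t$.

Give reward one to a uniformly random leaf and zero to every other arm. Until it finds that leaf, the learner behaves as if all rewards were zero. It thus finds the leaf by round $t$ with probability at most $1/p+1/4\le1/2$. For some choice of leaf, $\mathbb E\,\Delta(a_t)\ge1/2$. ∎
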